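\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{A Short Proof of the Universal Expurgated Bound for Discrete Memoryless Multiple-Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the expurgated bound of Nazari, Anastasopoulos and Pradhan on the average error probability of a two-user discrete memoryless multiple-access channel. The codewords are chosen to minimize a single sum that depends on neither the channel nor the decoding rule. One inequality, obtained by changing one codeword, replaces both the random-coding and the expurgation steps, and the same sum bounds the error probability directly. The bound is proved with its conditional divergence weighted as in the original derivation. The weighting printed in the original statement is shown to be a misprint, by a counterexample.
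\end{abstract}

\section{Introduction}\label{intro}

How quickly the error probability of a multiple-access channel (MAC) can decay with the block length is a basic question of network information theory. A two-user discrete memoryless MAC is a stochastic matrix\footnote{Alphabets are finite and nonempty. Logarithms are to base 2, $|t|^+=\max\{t,0\}$, $\min\varnothing=\infty$, and $2^{-\infty}=0$.} $W:\X\times\Y\to\Z$, which acts on blocks by
\[
W^n(\bz|\bx,\by)\triangleq\prod_{t=1}^n W(z_t|x_t,y_t).
\]
Its capacity region was found by Ahlswede~\cite{Ahlswede} and Liao~\cite{Liao}. In the interior of that region the error probability can be made exponentially small, and one seeks the largest exponent.

For point-to-point channels, the random coding exponent can be improved at low rates by discarding bad codewords, as Gallager showed~\cite{Gallager}. Csisz\'ar and K\"orner~\cite{CKgraph} obtained both the random coding and the expurgated exponents with channel-independent codewords, and treated all decoding rules based on joint types. Their tool was a graph decomposition lemma of Lov\'asz~\cite{Lovasz}. Gilbert--Varshamov constructions give another route to the expurgated exponent~\cite{RGV}.

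For the MAC, universal random coding bounds are due to Pokorny and Wallmeier~\cite{PW} and to Liu and Hughes~\cite{LH}. Nazari, Anastasopoulos and Pradhan~\cite[Theorem 1]{NAP09} introduced the expurgated bound that is our subject. Their argument begins with a random code satisfying four families of packing inequalities, indexed by joint types. One codebook is then halved four times, the packing inequalities are recovered for the smaller code, and three kinds of error are estimated type by type. The longer paper~\cite{NAP10} also proceeds through packing functions, random coding and expurgation. Farkas and K\'oi~\cite[Lemma 1]{FK}, following~\cite{NAP10}, prove the unexpurgated packing inequalities compactly. They write the exponents as multi-informations and take the expectation of one weighted sum. They note that expurgation could be added, but do not carry it out. For additive MACs, Haim, Kochman and Erez~\cite{HKE} obtain expurgated exponents from linear codes.

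Our proof has two steps. First, we give a weight to every set of at most four codewords, and take a code of least total weight. This total is a variant of the sum in~\cite{FK}. The essential change is that all smaller sets are included, down to the empty set. Consequently, the effect of replacing one codeword is bounded in terms of the total itself. This yields the average and the individual packing bounds at once, for both users, and no codeword is discarded. Minimizing a sum and then moving one element is a classical device, which also underlies Lov\'asz's lemma. Second, we bound the probability of each wrongly decoded output sequence by these weights, and add. No packing functions are needed, and the three kinds of error are handled together. The only outside facts used are the elementary estimates for types.

Section~\ref{prelim} fixes notation, and Section~\ref{main} contains the complete proof. The Appendix, on which the proof does not depend, concerns the misprint in the statement of~\cite[Theorem 1]{NAP09}.

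\section{Preliminaries}\label{prelim}

We write $\mathcal P_n(\X)$ for the set of types of sequences in $\X^n$, $T_P$ for a type class, and $T_{P_{X|U}}(\bu)$ for a conditional type class. Information quantities of sequences, such as $H(\bx|\bu)$ and $I(\bx\wedge\by|\bu)$, are those of their joint type. For a distribution $Q$ on $\U\times\X\times\Y$, the conditional divergence is
\[
D(V_{Z|XYU}\|W|Q)\triangleq\sum_{u,x,y}Q(u,x,y)\,D\big(V(\cdot|x,y,u)\,\|\,W(\cdot|x,y)\big).
\]

We use the following standard facts~\cite{CKbook}. Given $\mathbf b\in\mathcal B^n$, the set $\mathcal A^n$ splits into at most $(n+1)^{|\mathcal A||\mathcal B|}$ conditional type classes. The class $T$ containing $\ba$ satisfies
\begin{equation}\label{types}
(n+1)^{-|\mathcal A||\mathcal B|}\,2^{nH(\ba|\mathbf b)}\le|T|\le 2^{nH(\ba|\mathbf b)}.
\end{equation}
If $(\bu,\bx,\by,\bz)$ has joint type $V$, then
\begin{equation}\label{Wn}
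W^n(\bz|\bx,\by)=2^{-n[D(V_{Z|XYU}\|W|V_{XYU})+H_V(Z|XYU)]}.
\end{equation}

The multi-information~\cite{Watanabe} of a collection $A$ of random variables, given $U$, is
\[
J_V(A)\triangleq\sum_{C\in A}H_V(C|U)-H_V(A|U).
\]
By the chain rule,
\begin{equation}\label{chain}
\begin{aligned}
J_V(X,Y)&=I_V(X\wedge Y|U),\\
J_V(X,Y,\tilde X)&=I_V(X\wedge Y|U)+I_V(\tilde X\wedge Y|U)+I_V(\tilde X\wedge X|UY),\\
J_V(X,Y,\tilde X,\tilde Y)&=I_V(X\wedge Y|U)+I_V(\tilde X\wedge\tilde Y|U)+I_V(\tilde X\tilde Y\wedge XY|U).
\end{aligned}
\end{equation}

\begin{definition}
Let $\M_X$ and $\M_Y$ be disjoint message sets of sizes $M_X$ and $M_Y$. A multi-user code $\C$ consists of codewords $\bx_i\in\X^n$ for $i\in\M_X$ and $\by_j\in\Y^n$ for $j\in\M_Y$, not necessarily distinct, and disjoint decoding sets $D_{ij}\subseteq\Z^n$. Its average error probability is
\[
e(\C,W)\triangleq\frac1{M_XM_Y}\sum_{i,j}W^n(D_{ij}^c|\bx_i,\by_j).
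\]
\end{definition}

\begin{definition}
Let $\alpha$ be a function from distributions on $\U\times\X\times\Y\times\Z$ to $[-\infty,\infty]$. An $\alpha$-decoder for $\bu$ assigns each $\bz$ to a pair $(i,j)$ that minimizes the value of $\alpha$ at the joint type of $(\bu,\bx_i,\by_j,\bz)$. Ties are broken arbitrarily.
\end{definition}

\section{Main result}\label{main}

Lemma~\ref{average} below estimates two sums over a single sequence. Lemma~\ref{packing} uses one of them to produce the code, and Theorem~\ref{mainthm} uses the other to bound its error probability.

Fix $P_{XYU}\in\mathcal P_n(\X\times\Y\times\U)$, $\bu\in T_{P_U}$, $R_X,R_Y\ge0$ and $\delta>0$. Put
\[
q\triangleq\max\{|\X|,|\Y|,|\Z|\},\qquad \kappa\triangleq(n+1)^{2|\U|q^5},\qquad\epsilon\triangleq\delta/5,
\]
and choose $n_1=n_1(|\U|,|\X|,|\Y|,|\Z|,\delta)$ so that $8\kappa\le2^{n\epsilon}$ for all $n\ge n_1$.

\begin{lemma}\label{average}
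Let $\bs$ be a list of at most four sequences, each in $\X^n$ or $\Y^n$, and let $T$ be $T_{P_{X|U}}(\bu)$ or $T_{P_{Y|U}}(\bu)$. Then
\[
\sum_{\bz\in\Z^n}2^{-nH(\bz|\bs\bu)}\le\kappa
\qquad\text{and}\qquad
\frac1{|T|}\sum_{\bc\in T}2^{nI(\bc\wedge\bs|\bu)}\le\kappa.
\]
\end{lemma}

\begin{proof}
If $|\mathcal A|\le q$, then $\sum_{\ba\in\mathcal A^n}2^{-nH(\ba|\bs\bu)}\le\sqrt\kappa$, since there are at most $\sqrt\kappa$ conditional type classes and each contributes at most 1 by~\eqref{types}. This gives the first bound. It also gives the second, because $I(\bc\wedge\bs|\bu)=H(\bc|\bu)-H(\bc|\bs\bu)$ and $2^{nH(\bc|\bu)}\le\sqrt\kappa\,|T|$ for $\bc\in T$.
\end{proof}

Take $M_X=\lceil2^{nR_X}\rceil$ and $M_Y=\lceil2^{nR_Y}\rceil$, and let $\M=\M_X\cup\M_Y$. For $v\in\M_X$, write $R_v=R_X$, $T_v=T_{P_{X|U}}(\bu)$ and $\bc_v=\bx_v$, and similarly for $v\in\M_Y$. From now on, $S$ denotes a subset of $\M$ with \emph{at most four} elements, and $\bc_S=(\bc_v)_{v\in S}$. Define
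\[
J(S)\triangleq\sum_{v\in S}H(\bc_v|\bu)-H(\bc_S|\bu),\qquad
w(S)\triangleq2^{nJ(S)}\prod_{v\in S}2^{-n(R_v+\epsilon)},
\]
so that $w(\varnothing)=1$, and let
\[
\Phi\triangleq\sum_S w(S),\qquad\Phi_v\triangleq\sum_{S\ni v}w(S).
\]

\begin{lemma}\label{packing}
Let $n\ge n_1$. Among the finitely many choices of codewords $\bc_v\in T_v$, $v\in\M$, take one that minimizes $\Phi$. Then $\Phi\le2$, and $\Phi_v\le2^{-nR_v}$ for every $v\in\M$.
\end{lemma}

\begin{proof}
Adding a new element $v$ to $S$ increases $J(S)$ by $I(\bc_v\wedge\bc_S|\bu)$. Hence
\[
\Phi_v=2^{-n(R_v+\epsilon)}\sum_{S\not\ni v,\ |S|\le3}w(S)\,2^{nI(\bc_v\wedge\bc_S|\bu)}.
\]
Let $\bc_v$ range over $T_v$, with the other codewords fixed. The weights $w(S)$ with $v\notin S$ do not change, so neither does $\Phi-\Phi_v$. By minimality, $\Phi_v$ is at most its average over $T_v$. Lemma~\ref{average} therefore gives
\begin{equation}\label{exchange}
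\Phi_v\le2^{-n(R_v+\epsilon)}\kappa\,\Phi\le\tfrac18\,2^{-nR_v}\,\Phi.
\end{equation}
Since $\sum_v2^{-nR_v}\le4$, we get $\Phi\le1+\sum_v\Phi_v\le1+\Phi/2$. Thus $\Phi\le2$, and the second claim follows from~\eqref{exchange}.
\end{proof}

\begin{theorem}\label{mainthm}
Let $P_{XYU}\in\mathcal P_n(\X\times\Y\times\U)$ satisfy $X-U-Y$, and let $\bu\in T_{P_U}$, $R_X,R_Y\ge0$, $\delta>0$ and $n\ge n_1(|\U|,|\X|,|\Y|,|\Z|,\delta)$. There are $\lceil2^{nR_X}\rceil$ codewords $\bx_i\in T_{P_{X|U}}(\bu)$ and $\lceil2^{nR_Y}\rceil$ codewords $\by_j\in T_{P_{Y|U}}(\bu)$ such that, for every $\alpha$, every $\alpha$-decoder and every MAC $W:\X\times\Y\to\Z$, the resulting code satisfies
\[
e(\C,W)\le2^{-n[E_{ex}-\delta]},\qquad E_{ex}\triangleq\min_{\beta=X,Y,XY}E_\beta,
\]
where
\begin{equation}\label{Ebeta}
E_\beta\triangleq\min_{V\in\V_\beta}\Big[D(V_{Z|XYU}\|W|V_{XYU})+I_V(X\wedge Y|U)+|\Delta_\beta(V)|^+\Big]
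\end{equation}
and
\begin{align*}
\Delta_X(V)&\triangleq I_V(\tilde X\wedge XZ|YU)+I_V(\tilde X\wedge Y|U)-R_X,\\
\Delta_Y(V)&\triangleq I_V(\tilde Y\wedge YZ|XU)+I_V(X\wedge\tilde Y|U)-R_Y,\\
\Delta_{XY}(V)&\triangleq I_V(\tilde X\tilde Y\wedge XYZ|U)+I_V(\tilde X\wedge\tilde Y|U)-R_X-R_Y.
\end{align*}
The sets $\V_X$, $\V_Y$, $\V_{XY}$ consist of the length-$n$ joint types $V_{UXY\tilde XZ}$, $V_{UXY\tilde YZ}$, $V_{UXY\tilde X\tilde YZ}$, respectively, that satisfy the following conditions on the variables present.
\begin{itemize}
\item[(i)] $V_{XU}=V_{\tilde XU}=P_{XU}$ and $V_{YU}=V_{\tilde YU}=P_{YU}$.
\item[(ii)] $\alpha(V_{UXYZ})$ is at least $\alpha(V_{U\tilde XYZ})$, $\alpha(V_{UX\tilde YZ})$, $\alpha(V_{U\tilde X\tilde YZ})$, respectively.
\item[(iii)] If $A$ consists of $a\ge1$ of the variables $X,\tilde X$ and $b\ge1$ of the variables $Y,\tilde Y$, then
\[
J_V(A)\le(a-1)R_X+(b-1)R_Y+\min\{R_X,R_Y\}+(a+b+1)\delta.
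\]
\end{itemize}
\end{theorem}

\begin{remark}\label{compare}
By~\eqref{chain}, conditions (i) and (iii) are exactly those listed in~\cite[Lemma 4]{NAP09}. Minimizing over all distributions instead of types can only lower $E_\beta$. Thus this is~\cite[Theorem 1]{NAP09}, without its loss of $\delta$ in the rates and with one misprint corrected. The statement there weights the divergence in~\eqref{Ebeta} by $P_{XYU}$, whereas the proof there uses $V_{XYU}$, as~\eqref{Wn} requires. The Appendix shows that the statement with $P_{XYU}$ is false. The codewords depend on neither $W$ nor $\alpha$, so the whole code is universal whenever $\alpha$ does not depend on $W$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{mainthm}]
Use the codewords of Lemma~\ref{packing}. Suppose that $(i,j)$ is sent, and that an output $\bz$ with $W^n(\bz|\bx_i,\by_j)>0$ is decoded as $(k,l)\ne(i,j)$. Put $S_0=\{i,j\}$ and $S_1=\{i,j,k,l\}$; the latter has three or four elements. Let $\beta$ be $X$, $Y$ or $XY$ according to which messages are wrong. Let $V$ be the joint type of $(\bu,\bc_{S_1},\bz)$, with tildes marking the codewords indexed by $S_1\setminus S_0$.

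We first check that $V\in\V_\beta$. Conditions (i) and (ii) hold by the choice of the codewords and the decoder. If $S\subseteq S_1$ contains $a\ge1$ messages from $\M_X$ and $b\ge1$ from $\M_Y$, choose $v\in S$ with $R_v=\max\{R_X,R_Y\}$. Then $w(S)\le\Phi_v\le2^{-nR_v}$, that is,
\[
J(S)\le aR_X+bR_Y-\max\{R_X,R_Y\}+(a+b)\epsilon.
\]
This implies (iii).

Next we bound the probability of this single output. Let
\[
G(S)\triangleq\sum_{v\in S}\big[H(\bc_v|\bu)-R_v\big]-H(\bc_S\bz|\bu).
\]
For each of the three values of $\beta$, the chain rule gives
\begin{equation}\label{Delta}
\Delta_\beta(V)=\sum_{v\in S_1\setminus S_0}\big[H(\bc_v|\bu)-R_v\big]-H(\bc_{S_1\setminus S_0}|\bc_{S_0}\bz\bu)=G(S_1)-G(S_0).
\end{equation}
Also, $G(S_0)=I_V(X\wedge Y|U)-H_V(Z|XYU)-R_X-R_Y$. By~\eqref{Ebeta} and~\eqref{Wn},
\begin{align*}
E_{ex}&\le D(V_{Z|XYU}\|W|V_{XYU})+I_V(X\wedge Y|U)+|G(S_1)-G(S_0)|^+\\
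&=-\tfrac1n\log W^n(\bz|\bx_i,\by_j)+R_X+R_Y+\max\{G(S_0),G(S_1)\}.
\end{align*}
Now $M_XM_Y\ge2^{n(R_X+R_Y)}$ and $2^{nG(S)}=2^{n|S|\epsilon}\,w(S)\,2^{-nH(\bz|\bc_S\bu)}$. Therefore
\[
\frac{W^n(\bz|\bx_i,\by_j)}{M_XM_Y}\le2^{-n[E_{ex}-4\epsilon]}\sum_{S\supseteq\{i,j\}}w(S)\,2^{-nH(\bz|\bc_S\bu)}.
\]
This holds for every $\bz\notin D_{ij}$, being trivial when the left side is zero. Sum over these $\bz$ by Lemma~\ref{average}, and then over $(i,j)$. Each $S$ contains at most four pairs $(i,j)\in\M_X\times\M_Y$, so
\[
e(\C,W)\le4\kappa\,\Phi\,2^{-n[E_{ex}-4\epsilon]}\le8\kappa\,2^{-n[E_{ex}-4\epsilon]}\le2^{-n[E_{ex}-\delta]}.\qedhere
\]
\end{proof}

For completeness, we include the comparison with the Liu--Hughes exponent made in~\cite[Theorem 2]{NAP09}, with essentially the argument given there. Define
\begin{align*}
L_X(V)&\triangleq H_P(X|U)-H_V(X|YZU)-R_X,\\
L_Y(V)&\triangleq H_P(Y|U)-H_V(Y|XZU)-R_Y,\\
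L_{XY}(V)&\triangleq H_P(X|U)+H_P(Y|U)-H_V(XY|ZU)-R_X-R_Y.
\end{align*}
The exponent of~\cite{LH} is $E_r^L=\min_\beta E^L_{r\beta}$. Here $E^L_{r\beta}$ is obtained from~\eqref{Ebeta} by replacing $\Delta_\beta$ with $L_\beta$ and minimizing over all distributions $V_{UXYZ}$ with $V_{XU}=P_{XU}$ and $V_{YU}=P_{YU}$.

\begin{theorem}\label{LHthm}
For minimum equivocation decoding, that is, for $\alpha(V)=H_V(XY|ZU)$, conditions (i) and (ii) imply $\Delta_\beta(V)\ge L_\beta(V)$. Hence $E_\beta\ge E^L_{r\beta}$ for $\beta=X,Y,XY$, and $E_{ex}\ge E^L_r$.
\end{theorem}

\begin{proof}
Drop conditioning variables and apply (ii). For $\beta=X$ this gives
\[
H_V(\tilde X|XYZU)\le H_V(\tilde X|YZU)\le H_V(X|YZU),
\]
and $\beta=Y$ is symmetric. For $\beta=XY$ it gives $H_V(\tilde X\tilde Y|XYZU)\le H_V(XY|ZU)$. Now write $\Delta_\beta$ in terms of entropies, as in~\eqref{Delta}, and use (i).
\end{proof}

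Lemma~\ref{packing} also contains the point-to-point expurgation constraint of~\cite{CKgraph} for each codebook separately. For distinct $i,k\in\M_X$, the bound $w(\{i,k\})\le2^{-nR_X}$ says that $I(\bx_i\wedge\bx_k|\bu)\le R_X+2\epsilon$, and likewise for the second user. So Theorem~\ref{mainthm} remains true, with the same proof, if the conditions
\[
I_V(X\wedge\tilde X|U)\le R_X+\delta,\qquad I_V(Y\wedge\tilde Y|U)\le R_Y+\delta
\]
are added to (iii).

\section*{Appendix}

We show that the correction in Remark~\ref{compare} is necessary. Let $E^P$ be defined like $E_{ex}$, with the minimum equivocation rule, but with $D(V_{Z|XYU}\|W|P_{XYU})$ in~\eqref{Ebeta}. The minima may be taken over types or over all distributions. The conditional distribution $V_{Z|XYU}$ may be chosen arbitrarily where $V_{XYU}$ vanishes.

\begin{proposition}
Let $|\U|=1$ and $\delta=0.001$. There are a MAC $W$ and rates $R_X,R_Y$ such that $E^P-\delta>0.157$ for uniform $P_{XY}$, while for all large $n$, every code with $M_X\ge2^{n(R_X-\delta)}$ and $M_Y\ge2^{n(R_Y-\delta)}$ has $e(\C,W)>2^{-0.156n}$, whatever its decoding sets.
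\end{proposition}

\begin{proof}
Let $m\ge8$ be a large constant, to be fixed in Step 2. Take
\[
\X=\mathbb F_2^m\times\{0,1\}^2,\qquad\Y=\mathbb F_2^m,\qquad R_X=m+1+2\delta,\qquad R_Y=m-1.
\]
On inputs $x=(a,b)$ and $y$, the channel outputs $a$, $y$, a number $\ell$, and the first $\ell$ bits of $b$. If the inner product $\langle a,y\rangle$ is 0, then $\ell=1$. Otherwise $\ell=0$ with probability $1/5$, and $\ell=2$ with probability $4/5$.

\emph{Step 1: the exponent.} Let $V$ satisfy (i) and (ii) and have finite divergence. Put $\tau(x,y)=\E_V[1-\ell\,|\,x,y]\in[-1,1]$. If $\langle a,y\rangle=0$, then $\tau=0$. Otherwise $V(\ell=0|x,y)=(1+\tau)/2$. Writing $h_2$ for binary entropy and using Pinsker's inequality, we then have
\[
D\big(V(\cdot|x,y)\|W(\cdot|x,y)\big)=\log\tfrac54+\tau+1-h_2\big(\tfrac{1+\tau}2\big)\ge\log\tfrac54+\tau+\frac{\tau^2}{2\ln2}.
\]
Since $H_V(XY|Z)\le2-\E_V\ell$, Theorem~\ref{LHthm} gives, for every $\beta$,
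\[
\Delta_\beta(V)\ge1-2\delta-H_V(XY|Z)\ge-\E_V\tau-2\delta.
\]
Moreover, $I_V(X\wedge Y)=D(V_{XY}\|P_{XY})$. By Jensen's inequality and the bound $2^\tau\le1+\tau\ln2+\tau^2/2$ on $[-1,1]$,
\[
I_V(X\wedge Y)-\E_V\tau\ge-\log\E_P2^\tau\ge-\E_P\Big[\tau+\frac{\tau^2}{2\ln2}\Big].
\]
Average the first estimate with respect to $P$ and add the other two. The terms in $\tau$ cancel, leaving
\[
E^P\ge\tfrac12(1-2^{-m})\log\tfrac54-2\delta>0.158.
\]

\emph{Step 2: an inequality for inner products.} We combine Lindsey's lemma (see~\cite{CG}) with the induction commonly used for hypercontractive inequalities. Let $r=1.001$ and $g(a,y)=0.9+0.1(-1)^{\langle a,y\rangle}$. Let $\ba,\by$ be independent and uniform on $(\mathbb F_2^m)^n$. We claim that, if $m$ is large enough, then for all $n$ and all nonnegative functions $\phi,\psi$,
\begin{equation}\label{inner}
\E\Big[\phi(\ba)^r\psi(\by)^r\prod_{t=1}^ng(a_t,y_t)\Big]\ge0.899^n\,(\E\phi\;\E\psi)^r.
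\end{equation}
It suffices to treat $n=1$. For larger $n$, apply the induction hypothesis given $(a_1,y_1)$, and then apply the case $n=1$ to $\E[\phi|a_1]$ and $\E[\psi|y_1]$.

For $n=1$ we may assume $\E\phi=\E\psi=1$, so that $\E\phi^r,\E\psi^r\ge1$. If either moment is at least $9/8$, the claim follows from $g\ge0.8$. Otherwise $\E|\phi-K|^+\le\frac98K^{1-r}$ for all $K>0$, and the same holds for $\psi$. Thus, for a large absolute constant $K$, the functions $f=\min\{\phi,K\}^r$ and $h=\min\{\psi,K\}^r$ have means at least $0.9999$. The matrix $\big((-1)^{\langle a,y\rangle}\big)$ has orthogonal rows, and so has operator norm $2^{m/2}$. Hence the left side of~\eqref{inner} is at least
\[
\E[f(a)h(y)g(a,y)]\ge0.9\cdot0.9999^2-0.1\cdot2^{-m/2}K^{2r}.
\]
We fix $m$ so that this is at least $0.899$.

\emph{Step 3: the error probability.} We may assume $e(\C,W)\le1/2$. For a fixed message of the other user, messages that share a codeword have success probabilities summing to at most 1. So the codebooks contain at least $M_X/2$ and $M_Y/2$ distinct words. Let $N(\ba)$ be the number of messages in $\M_X$ whose codeword has first component $\ba$, and put
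\[
\phi(\ba)=\big|\min\{N(\ba),4^n\}-2^n\big|^+.
\]
At most $4^n$ distinct words have a given first component. Therefore $\sum_\ba\phi(\ba)\ge M_X/2-2^{n(m+1)}\ge M_X/4$ for large $n$. Let $\psi$ be the indicator of the second codebook, and let $\mu=M_XM_Y2^{-2mn}\ge1$. Then $\E\phi\;\E\psi\ge\mu/8$.

Fix $\ba$ and a message of the second user, with codeword $\by$. The law of $(\ell_1,\dots,\ell_n)$ depends only on $\ba$ and $\by$. For each realization with $\sum_t\ell_t\le n$ there are at most $2^n$ possible outputs, so at least $\phi(\ba)$ of the $N(\ba)$ messages lead to an error. If exactly $k$ positions have $\langle a_t,y_t\rangle=1$, such realizations have total probability at least
\[
\binom{k}{\lceil k/2\rceil}\Big(\frac15\Big)^{\lceil k/2\rceil}\Big(\frac45\Big)^{\lfloor k/2\rfloor}\ge\frac{(4/5)^k}{2n+2}=\frac1{2n+2}\prod_{t=1}^ng(a_t,y_t).
\]
Using $\phi\ge4^{-n(r-1)}\phi^r$, $\psi=\psi^r$ and~\eqref{inner}, we obtain
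\[
e(\C,W)\ge\frac{\E\big[\phi(\ba)\psi(\by)\prod_tg(a_t,y_t)\big]}{(2n+2)\,\mu}\ge\frac{(0.899\cdot4^{-0.001})^n}{8^r(2n+2)}.
\]
Since $-\log0.899+0.002<0.1557$, this exceeds $2^{-0.156n}$ for large $n$.
\end{proof}

\end{document}
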